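# A Near-linear Oracle Lower Bound for Bi-objective Benders Decomposition When Two Master Solutions Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In bi-objective Benders decomposition, one subproblem solve can yield many non-dominated points. One may therefore hope for an algorithm whose number of solves depends on the number $s$ of master solutions needed to generate the front, rather than on the number $q$ of non-dominated extreme points. We show that this fails already for $s=2$. We work in an oracle model: the subproblem is accessible only through solves at chosen master solutions, and each solve returns the whole subproblem front and every tight weighted optimality cut. For every large even $q$ we construct bi-objective linear programs with $O(\log^8 q)$ master variables in which two solves give all extreme points and an exact Benders reformulation. Nevertheless, every randomised algorithm needs $\Omega(q/\log q)$ solves, even if it knows all the weights in advance. Conversely, $O(q\log\log q/\log q)$ solves suffice when $s\le2$ and the master dimension and a precision parameter are polylogarithmic in $q$. Our bounds count subproblem solves only.

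## 1. Introduction

Planning models often weigh cost against a second criterion such as time, risk or emissions, and many are too large to be solved in one piece. Benders decomposition (Benders, 1962) keeps some variables in a master problem and learns about the others from cuts supplied by a subproblem. With two objectives, a whole front has to be computed, so the number of subproblem solves becomes a central concern. This paper studies how far that number can be reduced.

Most approaches rely on scalarisation. The dichotomic method (Aneja and Nair, 1979) solves about $2q$ weighted-sum problems to find $q$ non-dominated extreme points, and each of these problems can be decomposed. An et al. (2026) accelerate this scheme by reusing subproblem bases across weights. Dowson et al. (2022) vary the weight between Benders iterations in repeated sweeps.

Raith et al. (2025) instead keep both objectives in the subproblem. Their Bi-objective Benders Simplex Algorithm (BBSA) *explores* a master solution by solving the subproblem for all weights at once. They prove finite termination, and they suggest acceleration techniques, a bi-directional search and prediction of the next weight as ways to improve the method.

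An exploration is most valuable when many extreme points share a master solution. Such sharing occurs in Example 1 of Raith et al., where it motivates weighted optimality cuts. If $s$ master solutions generate the front, then $s$ well-chosen explorations find all of it. We ask whether any algorithm can come close to this number. We are not aware of earlier bounds in terms of $s$.

Our model is the local oracle model of Nemirovski and Yudin (1983). With one objective, the number of oracle calls is bounded by a polynomial in the dimension and the precision, so single-objective lower bounds cannot give the separation proved here. The closest geometric result is due to Matoušek (2002), who showed that piercing all convex sets of constant measure in $\mathbb R^d$ can require $\exp(\Omega(\sqrt d))$ points. That result suggested our construction. We need in addition that two points do pierce all the sets and that the oracle conceals them. Concealing part of a convex body from an oracle is a familiar device (e.g. Brieden et al., 2001). Our upper bounds use centrepoints (Rado, 1946; Basu and Oertel, 2017) and iterative reweighting (Clarkson, 1995; Brönnimann and Goodrich, 1995).

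Section 2 defines the problem and the oracle. Section 3 proves the lower bound, Section 4 gives the algorithms, and Section 5 concludes.

The contributions are as follows. Firstly, we construct instances with $d=O(\log^8q)$ master variables that two explorations solve and certify, but for which every randomised oracle algorithm needs $\Omega(q/\log q)$ explorations in the worst case. Neither a different search order nor knowledge of the weights helps. Secondly, we show that for $s\le2$ this is optimal up to a factor $O(\log\log q)$, provided that $d$ and a precision parameter $L$ are polylogarithmic in $q$, as they are in our instances. Finally, we show that the number of explorations is polynomial in $s$, $d$ and $L$ in three cases: when $s=1$, when optimal master solutions are unique, and when $d$ is fixed.

## 2. Benders Decomposition with Few Master Solutions

### 2.1. Bi-objective Linear Programs

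We consider a bi-objective linear program (BLP)

$$
\min\ \begin{pmatrix}(c^1)^\top x+(f^1)^\top y\\ (c^2)^\top x+(f^2)^\top y\end{pmatrix}
\quad\text{s.t.}\quad Ax+By\ge b,\quad x\ge0,\quad y\in\mathcal Y,
\tag{1}
$$

where $\mathcal Y\subset\mathbb R^d$ is a polytope whose points are called *master solutions*. For $\lambda\in[0,1]$ put $c^\lambda=\lambda c^1+(1-\lambda)c^2$, define $f^\lambda$ likewise, and let

$$
\begin{aligned}
Q(y,\lambda)&=\min\{(c^\lambda)^\top x: Ax\ge b-By,\ x\ge0\},\\
F(y,\lambda)&=(f^\lambda)^\top y+Q(y,\lambda),\\
g(\lambda)&=\min_{y\in\mathcal Y}F(y,\lambda).
\end{aligned}
$$

Here $Q=+\infty$ if the subproblem is infeasible. We assume that $g$ is finite on $[0,1]$.

The function $g$ is concave and piecewise linear. Its pieces are the functions $\lambda z_1+(1-\lambda)z_2$, where $z$ runs through the $q$ non-dominated extreme points. Computing $g$ is therefore the same as computing the front. We call the $q+1$ endpoints of the pieces, including $0$ and $1$, the *critical weights*. The $q$ open intervals between them are the *ranges*.

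**Definition 1.** A master solution $y$ *covers* $\lambda$ if $F(y,\lambda)=g(\lambda)$. A set of master solutions is *generating* if every $\lambda\in[0,1]$ is covered by one of its members.

**Lemma 1.** *If $y$ covers one weight of a range, then it covers the closure of that range.*

*Proof.* On this closure, $F(y,\cdot)-g$ is concave and non-negative. It vanishes at an interior point, so it vanishes throughout. ∎

Thus a set is generating exactly when every non-dominated extreme point is the image of a feasible $(x,y)$ with $y$ in the set.

### 2.2. Exploring a Master Solution

The master problem represents the two subproblem objectives by variables $\theta_1,\theta_2$. An optimal dual solution of the $\lambda$-weighted subproblem at $\bar y$ gives a *weighted optimality cut*

$$
\lambda\theta_1+(1-\lambda)\theta_2\ \ge\ Q(\bar y,\lambda)+\xi^\top(y-\bar y),\qquad \xi\in\partial_yQ(\bar y,\lambda).
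\tag{2}
$$

**Definition 2.** An *exploration* of $\bar y\in\mathcal Y$ returns a violated feasibility cut if the subproblem is infeasible. Otherwise it returns all cuts (2), for every $\lambda\in[0,1]$ and every subgradient $\xi$. An *oracle algorithm* knows $\mathcal Y,f^1,f^2$ and accesses the subproblem only through explorations. Its other computation is unrestricted.

An exploration returns more than the corresponding BBSA step, which keeps one cut per subproblem breakpoint. The model includes the BBSA, the dichotomic method and cut selection in the manner of Magnanti and Wong (1981), provided that ties between cuts are broken without further access to the subproblem data. It does not include methods that inspect those data or solve other cut-generating programs.

**Lemma 2.** *Exploring $\bar y$ reveals which weights it covers. For each weight $\lambda$ that it does not cover, the exploration gives a halfspace $H(\bar y,\lambda)$ that excludes $\bar y$ and contains every master solution covering $\lambda$.*

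*Proof.* If the subproblem is infeasible, use the feasibility cut. Otherwise $\bar y$ covers $\lambda$ exactly when $-\partial_yF(\bar y,\lambda)$ meets the normal cone of $\mathcal Y$ at $\bar y$. If it does not, take any $\xi\in\partial_yF(\bar y,\lambda)$ and let $H(\bar y,\lambda)=\{y:\xi^\top(y-\bar y)<0\}$. ∎

In particular, exploring a generating set both yields $g$ and certifies it.

## 3. Lower Bound for Bi-objective Benders Decomposition

Throughout this section $q=2m$ is sufficiently large, and all implied constants are absolute. We encode $m$ bits in the front. Two concealed master solutions together reveal all the bits, whereas an exploration chosen without knowledge of these solutions reveals only $O(\log q)$ of them.

### 3.1. Two Concealed Master Solutions

We need $m$ linear forms and two random points with the following behaviour. Every form is large at one of the points, yet any prescribed average of $O(\log q)$ forms is almost certainly small at both. For an integer $r\le m$, let

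$$
M=\Big\{\mu\in[0,1/r]^m:\ \sum_j\mu_j=1\Big\}.
$$

The vertices of $M$ are the vectors $\mathbf 1_J/r$ with $|J|=r$.

**Lemma 3.** *There are integers $r=O(\log q)$, $d=O(\log^8q)$ and $R=O(\log^8q)$, vectors $w_1,\dots,w_m\in[-1,1]^d$, and a random pair $h=(h^1,h^2)$ of points in $[-R,R]^d$ with the following properties.*

*(i) For every outcome $h$ and every $j$, we have $\max\{w_j^\top h^1,\,w_j^\top h^2\}\ge5$.*

*(ii) For each fixed $\mu\in M$,*

$$
\Pr\Big[\max_{k=1,2}\ \sum_j\mu_jw_j^\top h^k>\tfrac32\Big]\le3q^{-2}.
$$

*(iii) The pair takes $2^{O(\log^3q)}$ values. All coordinates of the $w_j$ and $h^k$ are rationals with $O(\log q)$ bits.*

*Proof.* Put

$$
P_1(t)=10(t^2-1),\qquad P_2(t)=10(3-t^4).
$$

If $t^2\ge3/2$ then $P_1(t)\ge5$, and otherwise $P_2(t)>5$. Both polynomials have mean zero under the standard normal distribution.

For $0\le\gamma\le1/40$ and $0\le\delta\le1/2$ define

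$$
I_k(\gamma,\delta)=\frac1{\sqrt{2\pi(1-\delta)}}\int_{\mathbb R}\exp\Big(\gamma P_k(t)-\frac{t^2}{2(1+\delta)}\Big)\,dt .
$$

These integrals are finite and continuous in $\delta$. We have $I_k(0,0)=1$, and the right derivative of $I_k(\cdot,0)$ at $0$ is the mean of $P_k$, which is zero. We can therefore fix $\gamma>0$ with $I_k(\gamma,0)<e^{\gamma/2}$, and then $\delta>0$ with $I_k(\gamma,\delta)\le e^{\gamma/2}$, for $k=1,2$. Set $r=\lceil(4/\gamma)\ln q\rceil$.

We use the restricted isometry property of random sign matrices (Baraniuk et al., 2008, Theorem 5.2). It gives a constant $C(\delta)$ such that, for $n\ge C(\delta)\,r\ln m$, there are vectors $v_1,\dots,v_m\in\{\pm n^{-1/2}\}^n$ of which any $r$ have a Gram matrix with all eigenvalues in $[1-\delta,1+\delta]$. Choose such vectors with $n=\Theta(\log^2q)$ a perfect square.

Let $Z$ be a standard Gaussian vector in $\mathbb R^n$. For $|J|=r$, the density of $(v_j^\top Z)_{j\in J}$ at $t\in\mathbb R^r$ is at most

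$$
(2\pi(1-\delta))^{-r/2}\exp\Big(-\frac{\|t\|^2}{2(1+\delta)}\Big).
$$

Consequently

$$
\mathbb E\exp\Big(\gamma r\sum_j\mu_jP_k(v_j^\top Z)\Big)\le I_k(\gamma,\delta)^r\le e^{\gamma r/2}
$$

for each vertex $\mu$ of $M$. The left side is convex in $\mu$, so the bound holds on all of $M$. By Markov's inequality,

$$
\Pr\Big[\sum_j\mu_jP_k(v_j^\top Z)>1\Big]\le e^{-\gamma r/2}\le q^{-2}.
\tag{3}
$$

If $\|Z\|\le n$, obtain $u$ by rounding each coordinate of $Z$ towards zero to a multiple of $n^{-4}$. Otherwise let $u=0$. Since $\mathbb E\,e^{\|Z\|^2/4}=2^{n/2}$, the second case has probability at most $2^{n/2}e^{-n^2/4}\le q^{-2}$. In the first case $\|u-Z\|\le n^{-7/2}$. As $|P_k'|\le40n^3$ on $[-n,n]$, we then have

$$
|P_k(v_j^\top u)-P_k(v_j^\top Z)|\le40n^{-1/2}\le\tfrac12 .
\tag{4}
$$

Finally, let $d=1+n^2+n^4$ and $R=10n^4$, and use tensor powers to define

$$
w_j=(1,\ v_j^{\otimes2},\ v_j^{\otimes4}),\qquad
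h^1=10\,(-1,\ u^{\otimes2},\ 0),\qquad
h^2=10\,(3,\ 0,\ -u^{\otimes4}).
$$

Then $w_j^\top h^k=P_k(v_j^\top u)$, which gives (i). Property (ii) follows from (3), (4) and a union bound. Property (iii) holds because $\sqrt n$ is an integer and $u$ lies in a grid with $(2n^5+1)^n$ points. ∎

### 3.2. Construction of the BLP

Let $\mathcal Y=[-R,R]^d$ and $K=dR$, so that $|w_j^\top y|\le K$ on $\mathcal Y$. Put $N=2mK$. Let $\omega$ be the piecewise linear function on $[0,1]$ that interpolates $t^2/2$ at the multiples of $1/N$. It is convex, and $0\le\omega(t)\le t/2$.

For a non-empty polytope $M'\subseteq M$ and a vector $\tau\in\{0,1\}^m$, define the convex functions

$$
\psi_{M'}(y)=\max_{\mu\in M'}\ \sum_j\big(\mu_jw_j^\top y-\omega(\mu_j)\big),
\tag{5}
$$

$$
\varphi_j(y)=\max\big\{\tau_j,\ 2+\psi_{M'}(y)-w_j^\top y\big\},\qquad j=1,\dots,m.
\tag{6}
$$

Up to the term $\omega$, the value $\psi_M(y)$ is the average of the $r$ largest numbers $w_j^\top y$. The purpose of $\omega$ is to keep all maximisers in (5) close together. On a neighbourhood of $\mathcal Y$ we have $0\le\varphi_j<2K+3$.

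Let $\sigma=1/((2K+3)q^2)$ and $\lambda_i=i/q$. The instance $\mathcal P(M',\tau)$ is

$$
\min\ (x_1,x_2)\quad\text{s.t.}\quad
\lambda_ix_1+(1-\lambda_i)x_2\ge\beta_i(y)\quad(i=0,\dots,q),\qquad y\in\mathcal Y,
\tag{7}
$$

where

$$
\beta_i(y)=\begin{cases}\lambda_i(1-\lambda_i),& i\text{ even},\\ \lambda_i(1-\lambda_i)+\sigma\varphi_j(y),& i=2j-1.\end{cases}
$$

We use two choices of $M'$. The *reference instances* have $M'=M$. The *hard instances* have

$$
M'=M_h=\Big\{\mu\in M:\ \sum_j\mu_jw_j^\top h^k\le2\ \text{ for }k=1,2\Big\},
$$

where $h$ is any outcome for which this set is non-empty.

These instances have the form (1), with $f^1=f^2=0$. Indeed, (5) is a feasible and bounded linear program with $O(mN)$ constraints, in which $y$ enters only the objective. By duality, $t\ge\psi_{M'}(y)$ is expressed by linear constraints in $y$, $t$ and auxiliary variables. Each constraint of (7) with odd $i$ then becomes two linear inequalities. We place $t$ and the auxiliary variables in the subproblem, splitting free variables as usual. The encoding length is polynomial in $q$.

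The second differences of the sequence $\lambda_i(1-\lambda_i)$ equal $-2/q^2$, and $0\le\sigma\varphi_j<1/q^2$. Hence $\beta_0(y),\dots,\beta_q(y)$ has negative second differences for all $y$ near $\mathcal Y$. A feasible $x$ in (7) corresponds to an affine function of $\lambda$ lying above the points $(\lambda_i,\beta_i(y))$. It follows that $Q(y,\cdot)$ is the piecewise linear interpolant of these points.

Write $g_0$ for the interpolant of the points $(\lambda_i,\lambda_i(1-\lambda_i))$. For $y$ near $\mathcal Y$ we have shown that

$$
Q(y,\lambda)=g_0(\lambda)+\sigma\big(1-q|\lambda-\lambda_{2j-1}|\big)\,\varphi_j(y),
\qquad\lambda\in[\lambda_{2j-2},\lambda_{2j}].
\tag{8}
$$

The answer to an exploration of $y$ is thus determined by the functions $\varphi_j$ on an arbitrarily small neighbourhood of $y$ in $\mathbb R^d$.

### 3.3. Number of Explorations

Lemma 4 shows that an exploration of a reference instance reveals few bits. Lemma 5 shows that a fixed exploration is unlikely to distinguish a hard instance from the reference instance. Proposition 1 combines the two.

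Let $J(y)$ be the set of indices of the $r$ largest numbers $w_j^\top y$, with ties broken by index.

**Lemma 4.** *In $\mathcal P(M,\tau)$, the answer to an exploration of $y$ depends on $\tau$ only through the bits $\tau_j$ with $j\in J(y)$.*

*Proof.* Taking $\mu=\mathbf 1_{J(y)}/r$ in (5) gives $\psi_M(y)\ge w_j^\top y-\frac12$ for every $j\notin J(y)$. The second entry of the maximum in (6) is then at least $\frac32$ at $y$, and so exceeds $1$ near $y$. There, $\varphi_j$ does not depend on $\tau_j$. ∎

**Lemma 5.** *Fix $y\in\mathcal Y$. With probability at least $1-3q^{-2}$, the set $M_h$ is non-empty and $\psi_{M_h}=\psi_M$ on a neighbourhood of $y$.*

*Proof.* Let $M^*$ be the set of maximisers in (5) at $y$ for $M'=M$, and fix $\mu^*\in M^*$. For any $\mu\in M^*$, the objective of (5) is constant on the segment from $\mu^*$ to $\mu$. Hence $\sum_j\omega(\mu_j)$ is affine on this segment, and so is each of its convex summands. Therefore $\mu_j$ and $\mu_j^*$ lie in a common linear piece of $\omega$, which gives $|\mu_j-\mu_j^*|\le1/N$.

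Apply Lemma 3(ii) to $\mu^*$. With probability at least $1-3q^{-2}$, all $\mu\in M^*$ satisfy

$$
\sum_j\mu_jw_j^\top h^k\le\tfrac32+\frac{mK}{N}=2,\qquad k=1,2.
$$

In that case $M^*\subseteq M_h$.

The hyperplanes on which some $\mu_j$ is a multiple of $1/N$ divide $M$ into finitely many polytopes. For every argument of $\psi_M$, the maximum in (5) is attained at a vertex of one of them. By continuity, near $y$ it is attained at one of these vertices that belongs to $M^*$. If $M^*\subseteq M_h$, it follows that $\psi_{M_h}\ge\psi_M$ near $y$. The reverse inequality holds because $M_h\subseteq M$. ∎

**Proposition 1.** *There is a constant $\kappa>0$ with the following property. For every sufficiently large even $q$, the hard instances form a finite family of BLPs, of encoding length polynomial in $q$ and with $d=O(\log^8q)$ master variables, such that:*

*(a) In each instance the subproblem is always feasible. There are exactly $q$ non-dominated extreme points, all in $[0,1]^2$, and the critical weights are $0,1/q,\dots,1$.*

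*(b) Each instance has a generating set of two master solutions. At these two solutions, any choice of one cut (2) per subproblem breakpoint, including $0$ and $1$, gives a master problem with exactly the correct front.*

*(c) Let $\varepsilon=\sigma/3=\Omega(q^{-2}\log^{-16}q)$. For every randomised oracle algorithm that makes at most $\kappa q/\log q$ explorations, there is an instance on which, with probability greater than $1/2$, it fails to determine $g$ to within $\varepsilon$ on $[0,1]$. This holds even if the algorithm knows the family.*

*Proof.* Consider $\mathcal P(M_h,\tau)$ and fix $j$. By Lemma 3(i), $w_j^\top h^k\ge5$ for some $k$. The definition of $M_h$ gives $\psi_{M_h}(h^k)\le2$. Thus the second entry in (6) is at most $-1$ at $h^k$, and $\varphi_j$ equals its minimum value $\tau_j$ on a neighbourhood of $h^k$. By (8), $h^k$ covers $[\lambda_{2j-2},\lambda_{2j}]$, and on this interval

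$$
g(\lambda)=g_0(\lambda)+\sigma\big(1-q|\lambda-\lambda_{2j-1}|\big)\,\tau_j.
\tag{9}
$$

(a) Large values of $x_1,x_2$ are always feasible in (7). The numbers $g(\lambda_i)$ have negative second differences, so $g$ has exactly the $q$ stated pieces. Moreover $g(0)=g(1)=0$, and all slopes have absolute value at most $1-1/q+q\sigma<1$. The affine extension of every piece therefore takes values in $[0,1]$ at $\lambda=0$ and $\lambda=1$. These two values are the coordinates of the corresponding extreme point.

(b) We have seen that $\{h^1,h^2\}$ is generating. For $\lambda\in[\lambda_{2j-2},\lambda_{2j}]$ and $k$ as above, $Q(\cdot,\lambda)$ is constant near $h^k$. The only cut (2) at $h^k$ for this weight is therefore

$$
\lambda\theta_1+(1-\lambda)\theta_2\ge g(\lambda).
$$

Every $\lambda_i$ is a subproblem breakpoint at both solutions, so this cut is obtained for $\lambda=\lambda_0,\dots,\lambda_q$. These $q+1$ cuts describe the front together with the points it dominates. All other cuts are valid, so the master problem has the correct front.

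(c) Choose $\kappa$ so that $\kappa q/\log q\le q/(4r)$. Suppose that an algorithm makes at most $T\le q/(4r)$ explorations and succeeds with probability at least $1/2$ on each hard instance. By (9), the two possible values of $g(\lambda_{2j-1})$ differ by $\sigma$. Rounding the output thus gives a guess for $\tau$ that is correct whenever the algorithm succeeds.

Draw $\tau$ uniformly, and draw $h$ independently as in Lemma 3. Let $E$ be the event that $M_h\neq\emptyset$ and that the guess made on $\mathcal P(M_h,\tau)$ is correct. By Lemma 5,

$$
\Pr[E]\ge\tfrac12(1-3q^{-2})\ge\tfrac13 .
$$

Fix the internal random choices of the algorithm so that $\Pr[E]\ge1/3$ still holds.

Run the resulting deterministic algorithm on the reference instance $\mathcal P(M,\tau)$, allowing it at most $T$ explorations. By Lemma 4, each exploration has at most $2^r$ possible answers once the earlier answers are given. The algorithm therefore produces at most $2^{rT}$ different guesses as $\tau$ varies. It guesses correctly with probability at most $2^{rT-m}\le2^{-m/2}$.

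For each $\tau$, the points explored in this reference run do not depend on $h$. By Lemma 5 and a union bound, with probability at least $1-3Tq^{-2}$ the hard instance gives the same answer at all of them. The two runs then coincide. Hence

$$
\Pr[E]\le2^{-m/2}+3Tq^{-2},
$$

which is less than $1/3$ for large $q$. This is a contradiction. ∎

**Remark 1.** All hard instances have the same critical weights. An exact prediction of the next weight, as envisaged by Raith et al. (2025), thus gives no information about them. Since the explored points are arbitrary, the bound also applies to bi-directional and stabilised searches. In terms of the master dimension, it is $\exp(\Omega(d^{1/8}))$.

**Remark 2.** Piercing by two points is known to have no Helly number (Katchalski and Nashtir, 1996). Lemma 3 gives a much larger gap between local and global piercing in high dimension. For the dimensions $d$ used above and some $\nu=\exp(\Omega(d^{1/8}))$, there is a finite family of convex sets in $\mathbb R^d$ in which any $\nu$ members can be pierced by two points, but which cannot be pierced by $\nu$ points. The proof is in Appendix A.

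## 4. Algorithms for Problems with Few Master Solutions

We now show that little is lost in Proposition 1. Exact cutting-plane algorithms require a bound on precision, which we state as follows.

**Assumption 1.** The algorithm is given positive integers $q$, $s$ and $L$, and a set $\mathcal C\subseteq\mathcal Y$ with $|\mathcal C|\le2^L$. The BLP has $q$ non-dominated extreme points, $\mathcal C$ contains a generating set of size at most $s$, and every range has length at least $2^{-L}$.

For example, $\mathcal C$ may consist of the points of $\mathcal Y$ with a given bound on their encoding length. By Lemma 3(iii), the hard instances satisfy the assumption with a common set $\mathcal C$, with $s=2$ and with $L=O(\log^3q)$.

We use the centrepoint theorem (Rado, 1946). Every non-empty finite multiset in $\mathbb R^d$ has a *centrepoint* in its convex hull, meaning that any halfspace which excludes this point also excludes at least a fraction $1/(d+1)$ of the multiset.

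A weight is *settled* if an explored master solution covers it. A *gap* is a maximal interval of unsettled weights. The algorithm knows the gaps by Lemma 2. By Lemma 1, each gap is a union of ranges and critical weights that contains at least one range, so its length is at least $2^{-L}$.

Algorithm 1 treats the case $s=2$. It keeps a set $V$ of pairs that might be generating. If the first member of a generating pair fails to cover several weights, then the second member must cover all of them. The algorithm uses this to settle $\rho$ weights at once, where $\rho\ge1$ is an integer parameter.

> **Algorithm 1.** Set $V=\mathcal C\times\mathcal C$ and repeat the following round.
>
> 1. Explore a centrepoint $y'$ of the first members of the pairs in $V$. Stop if no gap remains.
> 2. For the midpoint $\lambda$ of each gap, let $V_\lambda$ be the set of pairs in $V$ whose first member lies outside $H(y',\lambda)$.
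> 3. If there are at least $2(d+1)\rho$ gaps, choose a set $\Lambda$ of $\rho$ midpoints that maximises $|\bigcap_{\lambda\in\Lambda}V_\lambda|$. Otherwise let $\Lambda$ consist of the midpoint of a longest gap. Put $W=\bigcap_{\lambda\in\Lambda}V_\lambda$.
> 4. Explore a centrepoint $y''$ of the second members of the pairs in $W$.
> 5. If $y''$ covers every weight in $\Lambda$, the round *succeeds*. Otherwise it *fails*: choose $\lambda\in\Lambda$ not covered by $y''$, and delete from $V$ all pairs in $W$ whose second member lies outside $H(y'',\lambda)$.

### 4.1. Correctness of Algorithm 1

**Proposition 2.** *Suppose that Assumption 1 holds with $s=2$ and that $q\ge(2d+2)^2$. With $\rho=\lfloor\ln q/(2\ln(2d+2))\rfloor$, Algorithm 1 finds a generating set and the exact front using*

$$
O\Big(\frac{q\log(d+1)}{\log q}+dL\sqrt q\Big)
$$

*explorations. If $d$ and $L$ are polylogarithmic in $q$, this is $O(q\log\log q/\log q)$.*

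*Proof.* Neither member of a deleted pair covers the weight chosen in step 5. A generating pair is therefore never deleted, and $V$ remains non-empty. When the algorithm stops, all weights are settled.

We first show that

$$
|W|\ge(2d+2)^{-\rho}\,|V|.
\tag{10}
$$

The centrepoint property gives $|V_\lambda|\ge|V|/(d+1)$ for each midpoint. This proves (10) when $\Lambda$ has one element.

Suppose instead that there are $G\ge2(d+1)\rho$ gaps. If a pair lies in $a$ of the sets $V_\lambda$, then it lies in all of $\rho$ distinct randomly chosen sets with probability

$$
\binom a\rho\Big/\binom G\rho\ \ge\ \Big(\frac{\max\{a-\rho,0\}}G\Big)^\rho .
$$

The mean of $a$ over $V$ is at least $G/(d+1)$. By Jensen's inequality, the expected fraction of $V$ in the intersection is at least $(1/(d+1)-\rho/G)^\rho\ge(2d+2)^{-\rho}$. This proves (10).

We now count the completed rounds in three cases.

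*Case 1: the round fails.* By (10) and the centrepoint property, at least a fraction $(2d+2)^{-\rho-1}$ of $V$ is deleted. Initially $|V|\le2^{2L}$, so there are at most $2L(2d+2)^{\rho+1}$ such rounds.

*Case 2: the round succeeds with at least $2(d+1)\rho$ gaps.* It settles a range or a critical weight in each of $\rho$ different gaps. There are $2q+1$ ranges and critical weights in total, so there are at most $(2q+1)/\rho$ such rounds.

*Case 3: the round succeeds with fewer gaps.* Group these rounds by the integer $t\in\{0,\dots,L\}$ for which the longest gap has length in $(2^{-t-1},2^{-t}]$. Consider the gaps present in step 3 of the first round of a group. There are fewer than $2(d+1)\rho$ of them, each of length at most $2^{-t}$. Every round of the group bisects a gap longer than $2^{-t-1}$ inside one of these intervals. Afterwards that interval contains no gap longer than $2^{-t-1}$. Each group therefore has fewer than $2(d+1)\rho$ rounds, and Case 3 occurs at most $2(d+1)\rho(L+1)$ times.

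A round uses two explorations. Our choice of $\rho$ satisfies $1\le\rho\le(2d+2)^\rho\le\sqrt q$ and $\rho=\Omega(\log q/\log(d+1))$. Adding the three counts gives the claim. ∎

### 4.2. Problems That Need Few Explorations

The hard instances have two generating solutions, non-unique optimal master solutions and growing dimension. The next result shows that none of these features can be removed.

**Proposition 3.** *Under Assumption 1, a generating set and the exact front can be found with at most:*

*(a) $(d+1)L+1$ explorations, if $s=1$;*

*(b) $s((d+1)L+1)$ explorations, if every non-critical weight is covered by only one master solution;*

*(c) $C_d\,s^{d+2}L$ explorations in general, where $C_d$ depends only on $d$.*

*Proof.* (a) Start with the candidate set $\mathcal C$ and explore a centrepoint $y$ of it. If $y$ fails to cover some $\lambda$, delete the candidates outside $H(y,\lambda)$ and repeat. The generating solution survives, and each failure removes at least a fraction $1/(d+1)$ of the candidates. Hence there are at most $(d+1)L$ failures.

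(b) While a gap remains, choose $\lambda$ in it at distance $2^{-L-1}$ from its left end. This weight is non-critical. Its unique covering solution belongs to the generating set in $\mathcal C$ and has not been explored. The procedure in (a), applied to this one weight, finds that solution. This happens at most $s$ times.

(c) We use the weak net theorem of Alon et al. (1992). For every finite multiset in $\mathbb R^d$ and every $\eta\in(0,1)$, there is a set of $O_d(\eta^{-d-1})$ points that meets each convex set containing at least a fraction $\eta$ of the multiset. These points may be taken in the convex hull of the multiset.

Give each point of $\mathcal C$ multiplicity one. In each round, explore such a net for $\eta=1/(2s)$. If some $\lambda$ remains unsettled, intersect the halfspaces $H(y,\lambda)$ over all net points $y$, and double the multiplicities in this intersection.

The intersection is convex and misses the net, so the total multiplicity grows by a factor of at most $1+1/(2s)$. The intersection also contains a member of the generating set. After $t$ such doublings, some member has been doubled at least $t/s$ times, and so

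$$
2^{t/s}\le2^L e^{t/(2s)}.
$$

This gives $t\le4sL$. Each round uses $O_d(s^{d+1})$ explorations, and the claim follows. ∎

## 5. Conclusion and Future Work

A bi-objective subproblem solve can reveal a large part of the front, but an oracle algorithm cannot in general locate the master solutions at which this happens. Suppose that the dimension and precision are bounded by a sufficiently large fixed power of $\log q$. A front generated by one master solution can then be found with polylogarithmically many explorations. For a front generated by two, the worst-case number lies between $\Omega(q/\log q)$ and $O(q\log\log q/\log q)$.

Several questions remain. Firstly, we have not closed the factor $\log\log q$ between these bounds. Secondly, we do not know the best dependence on $d$ for $s=2$. By the proof of Proposition 3(c), any lower bound for this case is, up to a factor $O(L)$, also a lower bound on the size of weak $1/4$-nets. Finally, our constants are large, so the results are asymptotic and do not predict performance on the test problems of Raith et al. (2025). It would be useful to know whether transportation or knapsack subproblems admit bounds polynomial in $s$, $d$ and $L$.

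## Appendix A. Proof of Remark 2

Use the notation of Section 3, and let $\nu=\lfloor(m-1)/r\rfloor$. For each index $j$ and each collection $\mathcal J$ of at most $\nu$ subsets of $\{1,\dots,m\}$ of size $r$, define the convex set

$$
S(j,\mathcal J)=\Big\{y\in\mathbb R^d:\ w_j^\top y>\frac1r\sum_{i\in J}w_i^\top y\ \text{ for all }J\in\mathcal J\Big\}.
$$

Any $\nu$ of these sets involve at most $\nu^2$ subsets $J$. Since $3\nu^2q^{-2}<1$, Lemma 3(ii) gives an outcome $h$ for which all the corresponding averages are at most $3/2$ at both $h^1$ and $h^2$. By Lemma 3(i), each of the $\nu$ sets contains $h^1$ or $h^2$.

Conversely, given any points $y^1,\dots,y^\nu$, let $\mathcal J=\{J(y^1),\dots,J(y^\nu)\}$. As $r\nu<m$, some index $j$ lies in none of these subsets. For each $t$, the number $w_j^\top y^t$ is at most the average over $J(y^t)$. Hence $S(j,\mathcal J)$ contains none of the points. ∎
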